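# The Sample Complexity of Benchmark-ERM for Every Pair of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative learning, the labels come from a source class and the learner competes with a benchmark class. Ashkezari and Urner (2025) showed that empirical risk minimization (ERM) over the benchmark needs between $\Omega(d/\epsilon)$ and $\tilde O(d/\epsilon^2)$ examples, where $d$ is the one-sided mutual graph dimension. They left a characterization of the rate open. We determine this sample complexity up to universal constant factors, for every nontrivial pair of partial multiclass hypothesis classes. It is
$$\Theta\left(\frac{D(\epsilon)+(\theta+\epsilon)\ln(1/\delta)}{\epsilon^2}\right).$$
Here $D(\epsilon)$ is the largest squared Gaussian width of a set of simultaneously $\epsilon$-optimal benchmark hypotheses, and $\theta$ is a fractional counterpart of the inverse mutual star dimension. When $\theta>0$ and $\epsilon$ is below an explicit threshold, the same formula gives the sample complexity of the best benchmark-proper learner. We also show that every exponent between $1$ and $2$ occurs over polynomially long ranges of $\epsilon$, so no expression of the form $A/\epsilon+B/\epsilon^2$ can replace our formula.

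**Keywords:** PAC learning, sample complexity, comparative learning, empirical risk minimization

## 1. Introduction

PAC learning has two classical regimes. A class of VC dimension $d$ is learned from roughly $d/\epsilon$ examples if it contains the labeling rule, and from roughly $d/\epsilon^2$ examples if nothing is assumed about the labels. Many tasks fit neither description. In model distillation, for example, a small model is fitted to the predictions of a large one. The labels then come from a known class, but usually not from the class over which we optimize.

*Comparative learning* (Hu and Peale, 2023) describes such tasks by a *source class*, which generates the labels, and a *benchmark class*, against which the output is judged. Ashkezari and Urner (2025) studied learners that must return a benchmark hypothesis. Their main theorem places the sample complexity of benchmark-ERM between the two classical rates. Both ends are attained by some pairs of classes, but the theorem does not say where a given pair lies.

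Work on neighboring problems does not answer this question either. Proper learners can need $1/\epsilon^2$ examples even when the labels are deterministic (Ben-David and Ben-David, 2011; Ben-David and Urner, 2014). The recent sharp bounds for deterministic labels (Ben-David et al., 2026) and for agnostic learning (Mathiasen et al., 2026) concern unrestricted learners. Localized complexities give upper bounds for ERM (Bartlett et al., 2005; Koltchinskii, 2006). The refined bounds of Hanneke (2016) and Zhivotovskiy and Hanneke (2016) for realizable and bounded-noise learning assume that the Bayes classifier is in the class. Closest in spirit to our lower bound are two results on squared loss. Lecué and Mendelson (2010) bound the error of ERM from below through a Gaussian process indexed by multiple minimizers, and Chatterjee (2014) describes convex least squares under Gaussian noise by local Gaussian widths. In our setting there is no label noise and the labeling cannot be perturbed, so a hard distribution has to be built from the marginal alone.

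In this work we close the gap for every pair of classes, with no logarithmic loss.

**Overview and Summary of Contributions**

- In Section 3 we introduce the *mutual tie dimension* $D(\epsilon)$ and the *star weight* $\theta$. Our main result, Theorem 6, is that they determine the benchmark-ERM sample complexity up to universal constants, jointly in $\epsilon$ and $\delta$.

- Theorem 12 extends the formula to the optimal benchmark-proper learner whenever $d\epsilon\ln(1/\epsilon)$ is small compared with $\theta$.

- For finite $d$, Corollary 13 shows that the sufficient condition of Ashkezari and Urner for a quadratic rate is also necessary. Theorem 14 shows that the transition to the quadratic rate can follow essentially any curve between linear and quadratic growth.

## 2. Formal Setup

Let $\mathcal X$ be a domain and $\mathcal Y$ a label set. A *partial hypothesis* is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$, and $\mathrm{supp}(h)=h^{-1}(\mathcal Y)$. For a distribution $P$ on $\mathcal X\times\mathcal Y$, put $\mathcal L_P(h)=P[h(x)\ne y]$ and $\mathrm{opt}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P(h)$. We make the usual measurability assumptions.

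The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants. The standard facts (F1)–(F7) that we use are stated in Appendix A.

### 2.1. The Comparative Learning Framework

Fix nonempty classes $\mathcal S$ (the source) and $\mathcal B$ (the benchmark) of partial hypotheses.

**Definition 1 (Sample Complexities)** *A learner succeeds from $n_0\ge1$ examples if, for all $n\ge n_0$ and all $P$ with $\mathrm{opt}_P(\mathcal S)=0$, its output on $n$ i.i.d. examples has loss at most $\mathrm{opt}_P(\mathcal B)+\epsilon$ with probability at least $1-\delta$. Let $\mathrm n^{\rm ERM}(\epsilon,\delta)$ be the least $n_0$ from which every ERM over $\mathcal B$ succeeds. Let $\mathrm n^{\rm prop}(\epsilon,\delta)$ be the least $n_0$ from which some learner with outputs in $\mathcal B$ succeeds.*

For $s\in\mathcal S$ and a finite nonempty $U\subseteq\mathrm{supp}(s)$, the *error system* $(U,\mathcal F)$ is given by
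$$\mathcal F=\big\{\{x\in U: b(x)\neq s(x)\}: b\in\mathcal B\big\}.$$
The *one-sided mutual graph dimension* $d=d_G^{\rightarrow}(\mathcal S,\mathcal B)$ is the supremum of the VC dimensions of the error systems. A *mutual star of size* $k\ge1$ is an error system on $k+1$ points that contains every singleton but not the empty set.

**Theorem 2 (Ashkezari and Urner (2025), Theorems 4 and 10)** *If $d\ge2$, then for small $\epsilon,\delta$,*
$$\Omega\left(\frac{d+\ln(1/\delta)}{\epsilon}\right)\le \mathrm n^{\rm ERM}(\epsilon,\delta)\le\tilde O\left(\frac{d+\ln(1/\delta)}{\epsilon^2}\right).$$
*Any pair with a mutual star of size $k$ has $\mathrm n^{\rm prop}(\epsilon,\delta)=\Omega(\ln(1/\delta)/(k\epsilon^2))$ as $\epsilon\to0$.*

From this theorem we use only the lower bound $\Omega(d/\epsilon)$.

Let $\mathcal E_s$ be the family of error sets of $\mathcal B$ on all of $\mathrm{supp}(s)$. We call the pair *trivial* if every $\mathcal E_s$ either has one member or equals $\{\emptyset,\mathrm{supp}(s)\}$. One example then suffices for ERM. Every nontrivial pair has $d\geq 1$, and every pair with $d\ge2$ is nontrivial.

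### 2.2. Reduction to Finite Instances

An *instance* is an error system together with a distribution $P$ on $U$. We write
$$\mathrm{opt}_P=\min_{A\in\mathcal F}P(A),\qquad \mathrm{ex}_P(A)=P(A)-\mathrm{opt}_P,\qquad \mathcal F_P(u)=\{A\in\mathcal F:\mathrm{ex}_P(A)\le u\}.$$
The *distance* between two sets is $P(A\triangle A')$. A family is *$r$-separated* if distinct members have distance at least $r$. Let $P_n$ be the empirical distribution of $n$ draws from $P$, and let $X_n$ be the largest value of $\mathrm{ex}_P(A)$ over the minimizers $A\in\mathcal F$ of $P_n(A)$. We will often use that $(U,\mathcal F,P_n)$ is again an instance.

**Observation 1** *If some instance has $\Pr[X_n>\epsilon]>\delta$, then $\mathrm n^{\rm ERM}(\epsilon,\delta)>n$. If $d<\infty$ and $\Pr[X_n>\epsilon/2]\le\delta$ for all instances and all $n\ge n_0$, then $\mathrm n^{\rm ERM}(\epsilon,\delta)\le n_0$.*

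**Proof** For the first claim, take an ERM that breaks ties toward the largest excess.

For the second, let $\mathrm{opt}_P(\mathcal S)=0$ and draw $Z\sim P^N$. Each $s\in\mathcal S$ is consistent with $Z$ with probability at least $1-N\mathcal L_P(s)$. Hence, almost surely, the uniform distribution on $Z$ defines an instance. By symmetrization and (F4), with probability tending to one as $N\to\infty$, all losses on $Z$ are within $\epsilon/4$ of the losses on $P$. Also, $n$ uniform draws from $Z$ have a law within total variation $n^2/N$ of $P^n$. Now let $N\to\infty$. ∎

## 3. Proper Comparative Learning

ERM is in difficulty when many different hypotheses are almost tied for the optimum. Our first parameter measures how rich such a tie can be. For independent standard Gaussians $(g_x)_{x\in U}$ and a nonempty family $\mathcal G$ of subsets of $U$, put
$$G_P(A)=\sum_{x\in A}\sqrt{P(x)}\,g_x,\qquad w_P(\mathcal G)=\mathbb E\max_{A\in\mathcal G}G_P(A).$$

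**Definition 3 (Mutual Tie Dimension)** *The mutual tie dimension at scale $\epsilon$ is $D(\epsilon)=\sup w_P(\mathcal F_P(\epsilon))^2$, where the supremum is over all instances.*

The *core* of an error system is the set of points that belong to all of its members.

**Definition 4 (Star Weight)** *The star weight $\theta$ is the supremum of $\mathrm{opt}_P$ over instances with empty core. It is $0$ if there are none.*

Conditioning on the complement of the core gives $\mathrm{opt}_P-P(\mathrm{core})\le\theta$ in every instance. Hence, for $A,A'\in\mathcal F$,
$$P(A\setminus\mathrm{core})\le\theta+\mathrm{ex}_P(A),\qquad P(A\triangle A')\le2\theta+\mathrm{ex}_P(A)+\mathrm{ex}_P(A').\tag{1}$$

**Observation 2** *Let $\epsilon\le1/2$ and $\sigma=\theta+\epsilon$.*

1. *$(d-1)\epsilon\lesssim D(\epsilon)\lesssim d\sigma\ln(4/\sigma)\lesssim d$.*
2. *$\theta>0$ if and only if there is a mutual star. A star of size $k$ gives $\theta\ge1/(k+1)$.*
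3. *Let $\Pi(\epsilon)$ be the supremum of $r\ln|\mathcal G|$ over instances, $r>0$, and $r$-separated $\mathcal G\subseteq\mathcal F_P(\epsilon)$. Then $\Pi(\epsilon)\lesssim D(\epsilon)\lesssim\Pi(\epsilon)\ln^2(1/\epsilon)+d\epsilon$.*

**Proof** For item 1, take a shattered set, put mass $1-\epsilon$ on one point, and spread mass $\epsilon$ evenly over the others. All subsets of the light points are $\epsilon$-optimal, so $D(\epsilon)\ge(d-1)\epsilon/(2\pi)$. By (1), $\mathcal F_P(\epsilon)$ lies within distance $\sigma$ of the core, so (F3) and (F4) give the upper bound.

For item 2, the uniform distribution on a star has $\mathrm{opt}_P=1/(k+1)$. Conversely, take an instance with empty core and $\mathrm{opt}_P>0$, and a minimal set meeting all members of $\mathcal F$. This set has at least two points, and the traces on it form a star.

For item 3, the lower bound is (F2). For the upper bound, apply (F3), using $\Pi(\epsilon)$ at scales above $\epsilon^2$ and (F4) at smaller scales. ∎

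From now on we write
$$\bar D(\epsilon)=D(\epsilon)+\theta+\epsilon,\qquad a=\bar D(\epsilon)/\epsilon .$$
Proofs not given in this section appear in Appendix C.

**Lemma 5** *For $0<\epsilon\le u$, we have $\bar D(\epsilon)\le\bar D(u)\lesssim(u/\epsilon)\bar D(\epsilon)$.*

### Benchmark-ERM comparative learning

**Theorem 6** *There is a universal $c>0$ such that, for every nontrivial pair $(\mathcal S,\mathcal B)$ of partial classes and all $\epsilon,\delta\in(0,c]$,*
$$\mathrm n^{\rm ERM}(\epsilon,\delta)\asymp\frac{D(\epsilon)+(\theta+\epsilon)\ln(1/\delta)}{\epsilon^2}.$$

By Observation 2, this implies both ERM bounds of Theorem 2. Example 1 in Appendix B evaluates the formula on a family that interpolates between them. If $d=\infty$, both sides are infinite. We therefore assume from here on that the pair is nontrivial and $d<\infty$.

The lower bound is the combination of Lemmas 7 and 10, and the upper bound comes from Lemma 11.

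**Lemma 7** *For $\epsilon,\delta\le c$, we have $\mathrm n^{\rm ERM}(\epsilon,\delta)\gtrsim d/\epsilon+(\theta+\epsilon)\ln(1/\delta)/\epsilon^2$. If also $\epsilon\le c\theta$, then $\mathrm n^{\rm prop}(\epsilon,\delta)\gtrsim\theta\ln(1/\delta)/\epsilon^2$.*

The term $D(\epsilon)/\epsilon^2$ is the main difficulty. A distribution with a large tie need not itself be hard, since every tied hypothesis is an acceptable answer. We obtain hard distributions by passing to empirical ones, which break the tie at random. Define the *optimism* of an instance by
$$\beta_P(m)=\mathrm{opt}_P-\mathbb E\,\mathrm{opt}_{P_m}.$$
Large optimism defeats every proper learner.

**Lemma 8** *For each $\gamma\in(0,1]$ there is an integer $T\geq2$, depending only on $\gamma$, with the following property. Suppose that $m\ge\max\{T,\gamma a/\epsilon\}$ and that an instance $(U,\mathcal F,P)$ has $\beta_P(m)\ge\epsilon$. Then every rule that selects a member of $\mathcal F$ from $n=\lfloor m/T\rfloor$ examples has expected excess at least $\epsilon/8$ under some distribution on $U$.*

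Conversely, if the optimism is always small and ERM succeeds, then all ties are small.

**Lemma 9** *Let $\epsilon\le c$ and $\delta<2^{-15}$. Suppose that an integer $m$ satisfies*

- *(a) $\mathrm n^{\rm ERM}(\epsilon,\delta)\le m$;*
- *(b) $d\le m\epsilon$ and $\theta+\epsilon\le m\epsilon^2$;*
- *(c) $\beta_P(m)<\epsilon$ for every instance.*

*Then $\bar D(\epsilon)\lesssim m\epsilon^2$.*

**Lemma 10** *For $\epsilon,\delta\le c$, we have $\mathrm n^{\rm ERM}(\epsilon,\delta)\gtrsim\bar D(\epsilon)/\epsilon^2$.*

**Proof** Let $m=\lceil\gamma a/\epsilon\rceil$, so that $m\epsilon^2\le(\gamma+\epsilon)\bar D(\epsilon)$. Fix a universal $\gamma$ so small that the conclusion of Lemma 9 is false for all $\epsilon\le c$. Then one of (a), (b), (c) fails.

If (a) or (b) fails, then $\mathrm n^{\rm ERM}(\epsilon,\delta)\gtrsim m$, using Lemma 7 in the case of (b). The same bound is trivial if $m<T$.

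Otherwise, apply Lemma 8 to an ERM rule. It gives an instance with $\mathbb EX_n\ge\epsilon/8$, where $n\gtrsim m\gtrsim a/\epsilon$. Lemma 11 below gives $\mathbb EX_n^2\lesssim\epsilon^2$. By (F7), $\Pr[X_n>\epsilon/16]$ is at least a universal constant, so $\mathrm n^{\rm ERM}(\epsilon/16,\delta)>n$ for $\delta\le c$.

In all cases $\mathrm n^{\rm ERM}(\epsilon/16,\delta)\gtrsim\bar D(\epsilon)/\epsilon^2$. Replace $\epsilon$ by $16\epsilon$ and use that $\bar D$ is nondecreasing. ∎

**Lemma 11** *For every instance, every $\epsilon>0$ and every $n\ge Ca/\epsilon$,*
$$\Pr[X_n>\epsilon]\le2\exp\big(-cn\epsilon^2/(\theta+\epsilon)\big).$$
*Moreover, $\mathbb EX_n^2\lesssim(\epsilon+a/n)^2$ for all $n\ge1$.*

Lemma 11 at accuracy $\epsilon/2$, together with Observation 1, gives the upper bound in Theorem 6.

### General benchmark-proper comparative learning

In the quadratic regime, no proper learner improves on the worst ERM by more than a universal constant.

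**Theorem 12** *If $\epsilon,\delta\le c$ and $d\epsilon\ln(1/\epsilon)\le c\theta$, then*
$$\mathrm n^{\rm prop}(\epsilon,\delta)\asymp\frac{D(\epsilon)+\theta\ln(1/\delta)}{\epsilon^2}.$$

**Proof** Theorem 6 gives the upper bound, and Lemma 7 gives the second term of the lower bound. Let $m=\lceil\gamma a/\epsilon\rceil$. It suffices to prove $\mathrm n^{\rm prop}(\eta\epsilon,\eta)\ge\eta m$ for small universal constants $\gamma$ and $\eta$, chosen in this order, and then to replace $\epsilon$ by $\epsilon/\eta$.

Suppose this fails. Lemma 7 gives $\theta\lesssim\eta m\epsilon^2$. So condition (b) of Lemma 9 holds, and $d\ln(1/\epsilon)\le m\epsilon$. The proof of Lemma 9 uses condition (a) only to obtain inequality (3) in Appendix C. That inequality now follows from (F4), because
$$d\ln(2+1/r)\lesssim d\ln(1/\epsilon)\ln(2+\epsilon/r)\le m\epsilon\ln(2+\epsilon/r).$$
As in Lemma 10, condition (c) must therefore fail when $\gamma$ is small. Since $m>1/\eta$, Lemma 8 applies. Moreover $n'=\lfloor n/2\rfloor\ge m/(4T)\ge\eta m$.

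Consider the following rule. Run an optimal proper learner for $(\eta\epsilon,\eta)$ and an ERM on the first $n'$ examples. Keep the output with the smaller loss on the next $n'$ examples. Under any distribution on $U$, let $e_0\le e_0+h$ be the excesses of the two candidates. By Cauchy–Schwarz and Lemma 11,
$$\mathbb Ee_0\le\eta\epsilon+(\eta\,\mathbb EX_{n'}^2)^{1/2}\lesssim\sqrt\eta\,\epsilon.$$
Given the candidates, (1) and Chebyshev's inequality bound the expected cost of keeping the worse one by
$$\min\Big\{h,\frac{2\theta+2e_0+h}{n'h}\Big\}\lesssim\sqrt{\theta/n'}+e_0+1/n'.$$
Since $\epsilon\le\theta\lesssim\eta n'\epsilon^2$, the rule has expected excess $O(\sqrt\eta\,\epsilon)$. For small $\eta$ this contradicts Lemma 8. ∎

### Linear versus quadratic dependence on the error parameter

Theorems 6 and 12 and Observation 2 settle the behavior of a fixed pair as $\epsilon\to0$.

**Corollary 13** *Let $d<\infty$ and $\epsilon,\delta\le c$. If the pair has no mutual star, then $\mathrm n^{\rm prop}\le\mathrm n^{\rm ERM}\lesssim(d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$. If it has one, then both sample complexities have order $\ln(1/\delta)/\epsilon^2$ as $\epsilon\to0$, with constants depending on the pair.*

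Before this limit is reached, much more can happen. By Lemma 5, $\bar D$ is nondecreasing and grows at most linearly. For functions bounded below by one, these are the only restrictions, up to logarithmic factors.

**Theorem 14** *Let $f:(0,1]\to[1,\infty)$ be nondecreasing, with $f(u)/u$ nonincreasing. There is a nontrivial pair of partial binary classes with $d\le\lceil f(1)\rceil$ such that, for all $\epsilon\in(0,1]$,*
$$f(\epsilon)\lesssim D(\epsilon)\lesssim f(\epsilon)\ln^3(2f(\epsilon)/\epsilon).$$

Example 2 in Appendix B derives the intermediate exponents from this theorem.

## 4. Conclusion

The mutual tie dimension and the star weight determine the benchmark-ERM sample complexity of every nontrivial pair, up to universal constants that we have not optimized. In the range of Theorem 12 they also determine the benchmark-proper sample complexity. Outside that range a proper learner can be much faster than the worst ERM, as when the source consists of one member of the benchmark. We do not characterize proper learning there, and we do not treat improper learning.

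## Appendix A. Background Definitions and Concepts

For (F1)–(F5), see Boucheron et al. (2013). The packing bound in (F4) is due to Haussler (1995). For (F6), see Tsybakov (2009).

**(F1) Gaussian concentration.** Let $Y$ be the maximum of finitely many centered, jointly Gaussian variables of variance at most $v$. Then $\mathrm{Var}\,Y\le v$ and $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2v/2}$. Hence $\Pr[Y>\mathbb EY+y]\le e^{-y^2/(2v)}$, and the maximum of $M$ such variables $Y-\mathbb EY$ has mean at most $\sqrt{2v\ln M}$.

**(F2) Sudakov.** If $\mathcal G$ is $r$-separated, then $r\ln|\mathcal G|\le C_S\,w_P(\mathcal G)^2$ for a universal $C_S$.

**(F3) Dudley.** Suppose $\mathcal G$ lies in a ball of radius $\rho$ and, for each $j\ge1$, is covered by $M_j$ balls of radius $2^{-j}\rho$. Then $w_P(\mathcal G)\lesssim\sum_{j\ge1}\sqrt{2^{-j}\rho\ln M_j}$.

**(F4) VC bounds.** In a family of VC dimension at most $d$, every $r$-separated subfamily $\mathcal G$ has $\ln|\mathcal G|\lesssim d\ln(2+1/r)$. The Rademacher average of the family on $n$ points and $\mathbb E\max_A|P_n(A)-P(A)|$ are both $O(\sqrt{d/n})$.

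**(F5) Talagrand–Bousquet.** Let $\Phi=\max_f(P-P_n)f$, over finitely many $[-1,1]$-valued functions of variance at most $v$. Then $\Pr[\Phi\ge\mathbb E\Phi+y]\le\exp(-cny^2/(v+\mathbb E\Phi+y))$.

**(F6) Testing.** The two error probabilities of a test between $Q_1$ and $Q_2$ sum to at least $\frac12e^{-\mathrm{KL}(Q_1\|Q_2)}$. If $\mathrm{KL}(Q_i\|Q)\le\kappa$ for $i=1,\dots,M$, then any randomized rule identifies a uniformly random $i$ from one draw of $Q_i$ with probability at most $(\kappa+\ln2)/\ln M$.

**(F7) Paley–Zygmund.** If $Y\ge0$ and $\mathbb EY>0$, then $\Pr[Y>\mathbb EY/2]\ge(\mathbb EY)^2/(4\mathbb EY^2)$.

## Appendix B. Examples

**Example 1** Let $\mathcal X=[N]$ with $N\ge2d$. Let the source contain only the zero function, and let the benchmark consist of the indicators of all $d$-element sets. Averaging over these sets shows $\theta\le d/N$, and the uniform distribution gives equality.

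Put $\sigma=d/N+\epsilon$. Under the uniform distribution on $N'=\min\{N,\lceil d/\epsilon\rceil\}$ points, every hypothesis is $\epsilon$-optimal. The $d$ largest of $N'$ Gaussians have expected sum $\gtrsim d\sqrt{\ln(N'/d)}$, so the upper bound $d\sigma\ln(4/\sigma)$ of Observation 2 is attained. Thus
$$\mathrm n^{\rm ERM}(\epsilon,\delta)\asymp\frac{\sigma\,(d\ln(4/\sigma)+\ln(1/\delta))}{\epsilon^2}.$$
The smallest mutual star has size $N-d$. So Lemma 7 improves the star bound of Theorem 2 by a factor of order $d$.

**Example 2** Apply Theorem 14 to $f(u)=\max\{1,Ru^\alpha\}$, with $\alpha\in(0,1)$ fixed and $R$ large. For constant $\delta$ and $R^{-1/\alpha}\le\epsilon\le c$, we get $\mathrm n^{\rm ERM}=\tilde\Theta(R/\epsilon^{2-\alpha})$.

Suppose $A/\epsilon+B/\epsilon^2$, with $A,B\geq0$, matched this up to logarithms. The two endpoints of the range force $A=\tilde O(R)$ and $B=\tilde O(1)$. At $\epsilon=1/R$ the expression is then too small by a factor $\tilde\Omega(R^{1-\alpha})$.

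## Appendix C. Full Proofs

**Proof [Proof of Lemma 5]** Monotonicity is clear. Fix an instance, and put $\mathcal G=\mathcal F_P(u)$, $\alpha=\epsilon/u$ and $\omega=\sqrt{D(\epsilon)/\alpha}$. It suffices to show $w_P(\mathcal G)\le\omega+C\sqrt{\theta+u}$.

For $x\in U$, let $P^x$ be $\alpha P$ plus an atom of mass $1-\alpha$ at $x$. If $x$ is in the core, then $\mathcal G\subseteq\mathcal F_{P^x}(\epsilon)$ and $w_{P^x}(\mathcal G)=\sqrt\alpha\,w_P(\mathcal G)$, and we are done. So assume the core is empty. The same reasoning applies to $\mathcal G_x=\{A\in\mathcal G:x\notin A\}$, because $\mathrm{opt}_{P^x}\ge\alpha\,\mathrm{opt}_P$. Thus $w_P(\mathcal G_x)\le\omega$ whenever $\mathcal G_x\neq\emptyset$.

*Case $\theta+u\le1/2$.* All members of $\mathcal G$ have mass at most $\theta+u\le 1/2$. So some $x$ lies outside the maximizer of $G_P$ over $\mathcal G$ with probability at least $1/2$. Then $Y=\max_{\mathcal G}G_P-\max_{\mathcal G_x}G_P$ vanishes with probability at least $1/2$. By (F1), $(\mathbb EY)^2/2\le\mathrm{Var}\,Y\le4(\theta+u)$, as required.

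*Case $\theta+u>1/2$.* Complementing all members of a family preserves its width, by the symmetry of $G_P$. For $j\ge0$, let $Y_{x,j}$ be the maximum of $G_P(U\setminus A)$ over $A\in\mathcal G_x$ with $P(U\setminus A)\le2^{-j}$, or $-\infty$ if there is no such $A$. By (F1), $\Pr[Y_{x,j}>\omega+y]\le\exp(-2^{j-1}y^2)$.

Suppose $G_P(U\setminus A)>\omega+y$ for some $A\in\mathcal G$ and $y>0$. Choose $j$ with $P(U\setminus A)\in(2^{-j-1},2^{-j}]$. Then $\{x:Y_{x,j}>\omega+y\}$ has mass above $2^{-j-1}$. By Markov's inequality, this happens for some $j$ with probability at most $\sum_j2^{j+1}\exp(-2^{j-1}y^2)$. Integrating over $y\ge1$ gives $w_P(\mathcal G)\le\omega+C$. ∎

The next lemma bounds an offset complexity in the sense of Liang et al. (2015).

**Lemma 15** *For every instance and $t>0$,*
$$\mathbb E\max_{A\in\mathcal F}[tG_P(A)-\mathrm{ex}_P(A)]\lesssim t\sqrt{a\epsilon}+t^2a.$$

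**Proof** Let $A^*$ be optimal, and put $Y(u)=\max_{A\in\mathcal F_P(u)}(G_P(A)-G_P(A^*))\ge0$. For $u\ge\epsilon$, inequality (1), (F1) and Lemma 5 give $\mathbb EY(u)^4\lesssim\bar D(u)^2\lesssim a^2u^2$.

Let $u_j=2^j\max\{\epsilon,t^2a\}$. Split $\mathcal F$ according to excess and use $(y-u)_+\le y^4/u^3$. The expectation in the statement is at most
$$t\,\mathbb EY(u_0)+\sum_{j\ge0}\mathbb E\big(tY(u_{j+1})-u_j\big)_+\lesssim t\sqrt{au_0}+\sum_{j\ge0}\frac{t^4a^2}{u_j}\lesssim t\sqrt{a\epsilon}+t^2a.\qquad∎$$

**Proof [Proof of Lemma 11]** We adapt the shifted symmetrization of Zhivotovskiy and Hanneke (2016). Let $A^*$ be optimal and put
$$\Psi=\mathbb E\max_A\big[\tfrac78\mathrm{ex}_P(A)-P_n(A)+P_n(A^*)\big]=\mathbb E\max_A\big[\tfrac78P(A)-P_n(A)\big]+\tfrac18\mathrm{opt}_P.$$
Let $P_n$ and $P'_n$ come from independent samples $(x_i)$ and $(x_i')$, and let $\bar P=(P_n+P_n')/2$. Since $\frac78P'_n-P_n=\frac{15}{16}(P'_n-P_n)-\frac18\bar P$, Jensen's inequality gives
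$$\Psi\le\mathbb E\max_A\big[\tfrac{15}{16}(P_n'-P_n)(A)-\tfrac18\mathrm{ex}_{\bar P}(A)\big]+\tfrac18(\mathrm{opt}_P-\mathbb E\,\mathrm{opt}_{\bar P}).\tag2$$
The optimum is concave in the distribution, so the last term is at most $\beta_P(n)/8\le\Psi/8$.

Swapping $x_i$ and $x_i'$ preserves $\bar P$. So, with independent uniform signs $\xi_i$, the first term of (2) is at most
$$\tfrac18\,\mathbb E\max_A\Big[\tfrac{15}n\textstyle\sum_i\xi_i1_A(x_i)-\mathrm{ex}_{\bar P}(A)\Big].$$
Realize $G_{\bar P}(A)$ as $(2n)^{-1/2}\sum_i(g_i1_A(x_i)+g_i'1_A(x_i'))$, with $\xi_i=\mathrm{sign}(g_i)$. Its conditional mean given the samples and $\xi$ is $(\pi n)^{-1/2}\sum_i\xi_i1_A(x_i)$. By Jensen's inequality and Lemma 15, applied to $\bar P$ with $t=15\sqrt{\pi/n}$, we get $\Psi\lesssim\sqrt{a\epsilon/n}+a/n$. Hence $\Psi\le\epsilon/4$ for $n\ge Ca/\epsilon$.

For $u=2^j\epsilon$ with $j\geq 0$, let $\Phi=\max_{A\in\mathcal F_P(2u)}(P-P_n)(1_A-1_{A^*})$. Then $\mathbb E\Phi\le\Psi+u/4\le u/2$, while $X_n\in(u,2u]$ forces $\Phi>u$. By (1) and (F5), this has probability at most
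$$\exp(-cnu^2/(\theta+u))\le\exp(-c2^jn\epsilon^2/(\theta+\epsilon)).$$
Summing over $j$ proves the first claim, since $n\epsilon^2/(\theta+\epsilon)\ge C$.

For $u\ge\epsilon$ we have $\bar D(u)/u\lesssim a$ and $(\theta+u)/u\le a$. The first claim at accuracy $u$ therefore gives $\Pr[X_n>u]\le2e^{-cnu/a}$ for all $u\ge\max\{\epsilon,Ca/n\}$. Integration gives the second claim. ∎

**Proof [Proof of Lemma 7]** *The term with $\theta$.* Suppose $\theta>0$. For an error system with empty core, let $\theta_U=\max_P\mathrm{opt}_P$. Choose such a system with $\theta_U\ge\theta/4$ and $|U|$ minimal, and let $P$ attain $\theta_U$. Then $|U|\ge2$, so some point has mass at most $1/2$. Condition $P$ on the other points. Minimality gives $1/4>1-2(1-\theta_U)$, that is, $1-\theta_U>3/8$.

By the minimax theorem, there is a distribution $\mu$ on $\mathcal F$ with $q_x=\mu\{A:x\in A\}\le\theta_U$ for all $x$. Since $\theta_U\le\mathbb E_\mu P(A)=\sum_xP(x)q_x\le\theta_U$, the distribution $\mu$ is supported on optimal sets. For independent $A,A'\sim\mu$,
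$$\mathbb EP(A\setminus A')=\sum_xP(x)q_x(1-q_x)\ge\theta_U(1-\theta_U)\ge3\theta/32.$$
Fix optimal $A,A'$ with $v=P(A\setminus A')=P(A'\setminus A)\ge3\theta/32$.

If $\epsilon\le c\theta$, then $\eta=2\epsilon/v\le1/2$. Let $P_\pm$ have density $1\pm\eta(1_A-1_{A'})$ with respect to $P$. Both have optimum at most $\mathrm{opt}_P-2\epsilon$, and their average is $P$. So the two excesses of any member of $\mathcal F$ sum to at least $4\epsilon$. A successful proper learner thus distinguishes $P_+$ from $P_-$ with error at most $\delta$. Since $\mathrm{KL}(P_+\|P_-)=2v\eta\ln\frac{1+\eta}{1-\eta}\lesssim\epsilon^2/\theta$, (F6) gives the bound on $\mathrm n^{\rm prop}$, and hence on $\mathrm n^{\rm ERM}$.

*The remaining terms.* Now suppose $\epsilon>c\theta$. We may then assume $\theta<1/2$, and we need the bound $\ln(1/\delta)/\epsilon$. Take $s$ witnessing nontriviality.

Suppose every point of $\mathrm{supp}(s)$ is missed by exactly one member of $\mathcal E_s$. If it is always the same member, then $\mathcal E_s=\{\emptyset,\mathrm{supp}(s)\}$. Otherwise two points form a mutual star, and $\theta\ge1/2$. Both cases are excluded.

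So there are a point $x_0$ and distinct $A,A'\in\mathcal E_s$ such that $x_0$ lies either in neither set or in all members of $\mathcal E_s$. We may assume that some $x_1$ lies in $A'\setminus A$. Put mass $2\epsilon$ on $x_1$ and the rest on $x_0$. With probability $(1-2\epsilon)^n$ the sample misses $x_1$, and then $A'$ is an empirical minimizer with excess at least $2\epsilon$. This gives the required bound.

Finally, the term $d/\epsilon$ follows from Theorem 2 if $d\ge2$. If $d=1$, it is dominated by the terms already obtained. ∎

The next proofs use the following *subsampling coupling*. To draw $n\leq m$ examples from the uniform distribution on $z_1,\dots,z_m$, draw $n$ indices with replacement. Then extend the set of drawn indices at random to a set $I$ of size exactly $n$. The set $I$ is uniform and independent of $z$, and the learner sees no $z_i$ with $i\notin I$.

**Proof [Proof of Lemma 8]** Let $P_m$ come from $z_1,\dots,z_m$, and run the rule on $n$ examples from $P_m$, using the coupling. Let $\hat A$ be its output. Put $Y=\mathrm{ex}_{P_m}(\hat A)$, $q=n/m\le1/2$, and
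$$R(A)=\frac1m\sum_i(q-1_I(i))1_A(z_i).$$
Given $I$, the points outside $I$ are independent of $\hat A$. Therefore
$$(1-q)\mathrm{opt}_P\le\mathbb E\frac1m\sum_{i\notin I}1_{\hat A}(z_i)=(1-q)\,\mathbb E[\mathrm{opt}_{P_m}+Y]+\mathbb ER(\hat A).$$
Rearranging gives
$$\epsilon/2\le(1-q)\beta_P(m)\le2\,\mathbb EY+\mathbb E\max_A[R(A)-\mathrm{ex}_{P_m}(A)].$$

To bound the last term, realize $I$ as the indices of the $n$ smallest of $m$ independent standard Gaussians $g_i$. By symmetry, $\mathbb E[g_i\mid I]=\kappa(q-1_I(i))$, where $(1-q)\kappa$ is the expected average of the $n$ largest. Taking the maximum in each of $n$ disjoint blocks of size $T$ shows $\kappa\gtrsim\sqrt{\ln T}$.

Thus $R(A)$ is the conditional mean of $G_{P_m}(A)/(\kappa\sqrt m)$ given $z$ and $I$, where $G_{P_m}(A)=m^{-1/2}\sum_ig_i1_A(z_i)$. By Jensen's inequality and Lemma 15, the last term is at most
$$C\Big(\frac1\kappa\sqrt{\frac{a\epsilon}m}+\frac a{\kappa^2m}\Big)\le C\epsilon\Big(\frac1{\kappa\sqrt\gamma}+\frac1{\kappa^2\gamma}\Big).$$
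This is at most $\epsilon/4$ for $T=T(\gamma)$ large. So $\mathbb EY\ge\epsilon/8$, and some realization of $P_m$ is the required distribution. ∎

Lemma 9 needs two tools. The first handles well-separated hypotheses. It applies Lindeberg's replacement method to a soft maximum, as in Chatterjee (2005). Here each replacement is a one-sided inequality, so no third-moment error arises.

**Lemma 16** *For every nonempty $\mathcal G\subseteq\mathcal F_P(\epsilon)$,*
$$\beta_P(m)\ge\frac{w_P(\mathcal G)}{2\sqrt m}-\epsilon-\frac{\ln|\mathcal G|}m.$$

**Proof** For $h:\mathcal G\to\mathbb R$, put $L(h)=\ln\sum_Ae^{h(A)}$ and let $\pi(A)\propto e^{h(A)}$ be a distribution on $\mathcal G$. Put $q_x=\pi\{A:x\in A\}$ and $v=\sum_xP(x)q_x(1-q_x)$, and write $\chi_x(A)=1_A(x)$.

On $[0,1]$, the function $t\mapsto\ln(1-q+qe^{-t})$ has second derivative at least $q(1-q)e^{-t}$. Integrating twice gives $\ln(1-q+q/e)\ge-q+q(1-q)/e$. Hence, for $x\sim P$,
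$$\mathbb EL(h-\chi_x)-L(h)\ge-\sum_xP(x)q_x+v/4\ge-\mathrm{opt}_P-\epsilon+v/4.$$

Let $\bar G=\sum_A\pi(A)G_P(A)$. The variances $v_A$ of $G_P(A)-\bar G$ are at most $1$ and have $\pi$-average $v$. Since $\mathbb E\bar G=0$, Jensen's inequality gives
$$\mathbb EL(h+G_P/2)-L(h)\le\ln\sum_A\pi(A)e^{v_A/8}\le v/4.$$

So $\mathbb EL(h+G_P/2)\le\mathbb EL(h-\chi_x)+\mathrm{opt}_P+\epsilon$ for every $h$. Start from a sum of $m$ independent copies of $G_P/2$ and replace them one at a time. This yields
$$\tfrac12\sqrt m\,w_P(\mathcal G)\le\mathbb EL(-mP_m)+m(\mathrm{opt}_P+\epsilon)\le\ln|\mathcal G|+m\beta_P(m)+m\epsilon.\qquad∎$$

The second tool handles nearby hypotheses. It plants a set and resamples it from the posterior, an idea used by Mossel et al. (2022) to prove the spread lemma.

**Lemma 17** *There is a universal $K_0\geq 6$ with the following property. Let $Q$ be a distribution on a finite set $U$. Let $\mathcal A$ be an $r/8$-separated family of VC dimension at most $d$, with $d\ge1$, whose members have mass at most $r$. Suppose*
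$$K_0r\le\lambda\le\tfrac12,\qquad m\lambda\ge K_0d,\qquad\ln|\mathcal A|\ge K_0m\lambda\ln(\lambda/r).$$
*Then there is $A_0\in\mathcal A$ such that, for independent samples $V,W$ of size $m$ from $Q(\cdot\mid U\setminus A_0)$, with probability at least $2^{-15}$ some member of $\mathcal A$ contains no entry of $V$ and more than $m\lambda/128$ entries of $W$.*

**Proof** Put $k=m\lambda$ and $\tau=\lambda/r$. Draw $A$ uniformly from $\mathcal A$, and then draw $V,W$ from $Q(\cdot\mid U\setminus A)$. Obtain $\tilde W$ by replacing each entry of $W$, independently with probability $\tau Q(A)$, by a draw from $Q(\cdot\mid A)$.

Given $A$, an entry of $\tilde W$ has $Q$-density $\tau$ on $A$ and at most $1$ elsewhere. So its divergence from $Q$ is at most $\lambda\ln\tau$. An entry of $V$ has divergence $-\ln(1-Q(A))\le2r$. Thus $(V,\tilde W)$ has divergence at most $2k\ln\tau$ from $Q^{2m}$.

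Let $A'$ be a conditionally independent copy of $A$ given $(V,\tilde W)$. The joint law of $(A,A',V,\tilde W)$ is symmetric in $A$ and $A'$. By (F6), $\Pr[A'=A]\le1/2$. Hence
$$\mathbb EQ(A\setminus A')=\tfrac12\mathbb EQ(A\triangle A')\ge r/32.$$

Let $\#(B)$ count the entries of $\tilde W$ in $B$. Given $A$, the count $\#(A)$ is binomial with mean $m\tau Q(A)\le k$. Given also this count, those entries are i.i.d. from $Q(\cdot\mid A)$. So (F4) gives
$$\mathbb E\max_{B\in\mathcal A}\big|\#(A\setminus B)-m\tau Q(A\setminus B)\big|\lesssim\sqrt{dk}.$$
For large $K_0$, it follows that $\mathbb E\#(A\setminus A')\ge k/32-C\sqrt{dk}\ge k/64$. Also $\mathbb E\#(A)^2\le2k^2$. By (F7), $\#(A\setminus A')>k/128$ with probability at least $2^{-15}$.

By symmetry, the same holds for $\#(A'\setminus A)$, and $A'$ almost surely avoids $V$ because $A$ does. The entries of $\tilde W$ outside $A$ are entries of $W$. So the event in the statement has probability at least $2^{-15}$ on average over $A$, and hence for some $A=A_0$. ∎

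**Proof [Proof of Lemma 9]** Put $K=\max\{K_0,81C_S,2^{24}\}$, $\rho=K\epsilon$ and $\lambda=K\rho$. We may assume $\lambda\le1/2$. By (b), $m\lambda\ge K_0d$.

*Step 1: packings of small sets.* We claim that in any instance $(U,\mathcal F,Q)$, an $r/8$-separated family $\mathcal A\subseteq\mathcal F$ of sets of mass at most $r$ satisfies
$$\ln|\mathcal A|\lesssim m\epsilon\ln(2+\epsilon/r).\tag3$$
For $r>1/2$, this follows from (F4) and $d\le m\epsilon$.

For $\epsilon<r\le1/2$, some point $x$ lies in at most half of the sets. Discard the sets containing $x$, multiply $Q$ by $\epsilon/r$, and put the remaining mass on $x$. This reduces the claim to $r=\epsilon$, at a cost of $\ln2\le m\epsilon$.

For $r\le\epsilon$, suppose that $\ln|\mathcal A|\ge K_0m\lambda\ln(\lambda/r)$, and take $A_0$ from Lemma 17. Let $\bar Q$ be uniform on $2m$ draws from $Q(\cdot\mid U\setminus A_0)$, so that $\mathrm{opt}_{\bar Q}=0$. Draw $m$ examples from $\bar Q$ by the subsampling coupling. The points inside and outside $I$ are distributed as $V$ and $W$. So, with probability at least $2^{-15}$, some member has empirical loss zero and $\bar Q$-mass above $\lambda/256\ge\epsilon$. Some realization of $\bar Q$ then contradicts (a). This proves (3).

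*Step 2: packings inside a nearly optimal set.* Fix an instance and let $\mathcal G=\mathcal F_P(\epsilon)$. For $B\in\mathcal G$ and $r\le\rho$, let $\mathcal G(B,r)$ consist of the members of $\mathcal G$ within distance $r$ of $B$. We claim that (3) also holds for every $r/8$-separated subfamily $\mathcal A$ of $\{B\setminus A:A\in\mathcal G(B,r)\}$.

Suppose that $\ln|\mathcal A|\ge K_0m\lambda\ln(\lambda/r)$, and apply Lemma 17 with $Q=P$. The sample $W$ can be coupled to a sample from $P$ so that at most $mr$ entries differ in expectation. Let $\hat A$ maximize $P_m(B\setminus A)$ over $\mathcal G(B,r)$, with a fixed rule for ties. Then
$$\mathbb EP_m(B\setminus\hat A)\ge2^{-22}\lambda-r\ge3\rho.$$
The set $\hat A$ depends only on the sample entries in $B$. Given these, the others are i.i.d. from $P(\cdot\mid U\setminus B)$. Since $P(\hat A\setminus B)\le r$, we get $\mathbb EP_m(\hat A\setminus B)\le r$. Therefore
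$$\mathbb E\,\mathrm{opt}_{P_m}\le\mathbb EP_m(\hat A)\le P(B)-3\rho+r\le\mathrm{opt}_P-\epsilon,$$
which contradicts (c).

*Step 3: the width of a ball.* Choose a maximal $r/8$-separated family among the inner parts $B\setminus A$, for $A\in\mathcal G(B,r)$. Choose another among the outer parts $A\setminus B$. Step 2 bounds the size of the first. Step 1 bounds the size of the second, with $Q=P(\cdot\mid U\setminus B)$ and $r/P(U\setminus B)\ge r$ in place of $r$. If $P(U\setminus B)=0$, the second family has one member.

Assign to each $A$ its nearest inner and outer representatives. Two sets with the same representatives are within distance $r/2$. So $\mathcal G(B,r)$ is covered by $\exp(Cm\epsilon\ln(2+\epsilon/r))$ balls of radius $r/2$ centered in $\mathcal G$. By iteration, $\mathcal G(B,\rho)$ is covered by $\exp(Cm\epsilon j^2)$ balls of radius $2^{-j}\rho$. Now (F3) gives
$$w_P(\mathcal G(B,\rho))\lesssim\sqrt{\rho m\epsilon}\lesssim\epsilon\sqrt m.$$

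*Step 4: the width of a net.* Let $\mathcal N$ be a maximal $\rho$-separated subfamily of $\mathcal G$. For nonempty $\mathcal N'\subseteq\mathcal N$, put $y=w_P(\mathcal N')/(\epsilon\sqrt m)$. Lemma 16, (F2) and (c) give
$$y/2-C_Sy^2/K<2.$$
Since $K\ge81C_S$, this rules out $y\in(8,9]$.

A single set has $y=0$. By (1) and (b), adding one set increases the width by at most $\sqrt{\theta+\epsilon}\le\epsilon\sqrt m$, so it increases $y$ by at most $1$. Building $\mathcal N$ one set at a time, we conclude that $w_P(\mathcal N)\le8\epsilon\sqrt m$.

Finally, the balls $\mathcal G(B,\rho)$ with $B\in\mathcal N$ cover $\mathcal G$. Apply (F1) to the variables $\max_{A\in\mathcal G(B,\rho)}(G_P(A)-G_P(B))$, and then (F2) to $\mathcal N$. This gives
$$w_P(\mathcal G)\le w_P(\mathcal N)+\max_{B\in\mathcal N}w_P(\mathcal G(B,\rho))+\sqrt{2\rho\ln|\mathcal N|}\lesssim\epsilon\sqrt m.$$
Thus $D(\epsilon)\lesssim m\epsilon^2$, and (b) bounds the other terms of $\bar D(\epsilon)$. ∎

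**Proof [Proof of Theorem 14]** *One block.* Let $\ell\ge1$ be an integer, and let $N\ge24\ell$ be divisible by $8$. We construct a family $\mathcal F$ of $2^\ell$ subsets of $[N]$ such that

- (i) $w_P(\mathcal F_P(2\ell/N))^2\gtrsim\ell$ for the uniform distribution $P$;
- (ii) $w_P(\mathcal F_P(u))^2\lesssim(1+uN)\ln^3N$ for all $P$ and $u\geq 0$.

Draw the sets independently from the uniform distribution $\nu$ on sets of size at most $N/4$. In this range, consecutive binomial coefficients have ratio at most $1/3$, so $\nu\{|A|\le N/4-j\}\le3^{-j}$. Hence all draws have size above $N/4-2\ell$, except with probability $2^\ell9^{-\ell}\le2/9$. All pairs of draws differ in more than $N/8$ points, except with probability $4^\ell3^{-N/8}\le4/27$. On these events, (F2) gives (i).

For (ii), call a family of subsets of $[N]$ a *threshold family* if it is defined by one linear inequality. There are at most $2^{N^2}$ such families (Cover, 1965). Consider $H\subseteq[N]$, $j\in[N]$, and threshold families $\mathcal T_1,\mathcal T_2$ such that deleting any $j$ elements of $H$ from a member of $\mathcal T_2$ gives a member of $\mathcal T_1$. Let $\mathcal T_2'$ consist of the members of $\mathcal T_2$ with at least $j$ elements in $H$.

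The support of $\nu$ is closed under deletion, and each set arises by deleting $j$ elements from at most $N^j$ sets. So $\nu(\mathcal T_2')\le N^j\nu(\mathcal T_1)$. A draw that lands in $\mathcal T_1\cup\mathcal T_2'$ therefore lands in $\mathcal T_1$ with probability at least $1/(2N^j)$. Consequently, the probability that at least $8N^{j+2}$ draws land in $\mathcal T_2'$ and none lands in $\mathcal T_1$ is at most $e^{-4N^2}$. There are at most $e^{3N^2}$ choices of $(H,j,\mathcal T_1,\mathcal T_2)$. We can thus fix $\mathcal F$ so that (i) holds and none of these events occurs.

Given $P$, $u$ and $r\in(0,1]$, take
$$H=\{x:P(x)\ge r/N\},\qquad j=\lfloor uN/r\rfloor+1,$$
$$\mathcal T_1=\{A:P(A)<\mathrm{opt}_P\},\qquad\mathcal T_2=\{A:P(A)\le\mathrm{opt}_P+u\}.$$
The deletion condition holds because $jr/N>u$, and no member of $\mathcal F$ is in $\mathcal T_1$. So $\mathcal F_P(u)$ has at most $8N^{j+2}+N^j$ traces on $H$. This bound is trivially true if $j>N$.

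Sets with the same trace on $H$ are within distance $r$. The logarithm of the $r$-covering number of $\mathcal F_P(u)$ is therefore $O((1+uN/r)\ln N)$. Use this in (F3) for $r\ge1/N$, and use $\ln|\mathcal F|\le N$ for smaller $r$. This gives (ii).

*Combining the blocks.* For $i\ge0$, let $\ell_i=\lceil f(2^{-i})\rceil$ and $N_i=24\cdot2^i\ell_i$. Place the corresponding families $\mathcal F_i$ on disjoint sets $U_i$. The source consists of the hypotheses $s_i$ that equal $0$ on $U_i$ and $\star$ elsewhere. The benchmark consists of the indicators of all sets that meet every $U_i$ in a member of $\mathcal F_i$. This pair is nontrivial, it has $d\le\ell_0$, and $D(\epsilon)$ is the supremum of the contributions of the blocks.

By (i), the block with $\epsilon/2<2^{-i}\le\epsilon$ contributes $\gtrsim f(2^{-i})\ge f(\epsilon)/2$. Every block with $2^{-i}\le\epsilon$ contributes at most $2\ln|\mathcal F_i|\lesssim f(\epsilon)$. If $2^{-i}>\epsilon$, then $\epsilon N_i\le48\epsilon2^if(2^{-i})\le48f(\epsilon)$, so (ii) bounds the contribution by $O(f(\epsilon)\ln^3(2f(\epsilon)/\epsilon))$. ∎
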